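# When Caches Replace the Key: Memory–Rate–Key Trade-offs for Delivery with Perfect Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server delivers files from a library of $N$ files of $F$ bits to $K\le N$ users with caches. Its broadcast must be exactly independent of a private attribute $X$, which it knows and which is correlated with the library. Existing codes spend a shared key as long as $X$ or as long as the broadcast. We study how much key is necessary.

First, suppose that the library keeps slightly more than $2KF$ bits of min-entropy given $X$. For every such source, a linear program gives the shortest key for zero-error delivery to within $O(\log(2F+\log|\mathcal X|))$ bits, for fixed $N$ and $K$. Caches slightly larger than one file then remove the key altogether.

Second, for independent uniform files and $\log\log|\mathcal X|=o(F)$, we reduce the entire memory–rate–key region exactly to a multi-letter coded caching problem. The attribute enters only through the conditional entropies of the subsets of files. This holds with zero error for linear attributes, and with vanishing error and still perfect privacy for all memoryless attributes.

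Third, for translation-invariant attributes of such files, including noisy linear ones, we give inner and outer bounds on the zero-error region. They consist of the same three inequalities and differ in one rate parameter, by at most $K^3/N$ and, for $N\ge2$, by at most a factor of 8.

## I. Introduction

A server stores files $Y=(Y_1,\dots,Y_N)$ and knows a correlated private attribute $X$. It fills the caches of $K$ users with functions of $Y$. Each user then requests one file, and the server answers with a single broadcast that an adversary overhears. The broadcast must be independent of $X$. To this end, the server and the users share a secret key. This model is due to Zamani and Skoglund [1].

Every code in [1] applies a one-time pad, either to $X$ or to the whole broadcast. The caches shorten the message but take no part in hiding $X$. The basic question of the model therefore remains: which combinations of memory, delivery rate and key are possible?

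The adversary does not see the caches, and a library usually contains much randomness that is unrelated to $X$. The cached content might therefore act as a key. However, such a key is a deterministic function of the data. It is in general neither uniform nor independent of $X$ and the message, whereas the leakage must be exactly zero. We show that this obstacle costs only logarithmically many bits.

Coded caching was introduced in [2], and its optimal rate is known within a factor of about two [3]. Secure delivery [4] hides the entire library by placing independent random keys in the caches, and perfectly secure index coding [5] uses common and private keys. In the model of [1], a cache cannot hold independent randomness. Recent results on secure caching [6], [7] protect files or demands from the users themselves, which is a different constraint.

Cipher systems with correlated source outputs were studied under asymptotic criteria in [8]. Zero-error compression with a codeword independent of $X$ was formulated in [9] and developed in [10], [11], and the underlying functional representations are studied further in [12]. These works have no caches. In that case a key with $|\mathcal X|$ values is necessary when $X$ is a function of the file [9]. To our knowledge, the necessary key in the presence of caches has not been determined before.

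The contributions are as follows.

**(i)** Sections II and III give the model and three lemmas. The first lemma obtains perfect privacy from an imperfect, data-dependent key.

**(ii)** Section IV-A converts maximal leakage into key length. It determines the minimum key up to a logarithmic term, for arbitrarily correlated files with enough min-entropy given $X$.

**(iii)** Sections IV-B and IV-C concern large independent uniform files. The former gives an exact multi-letter region, with zero error for linear attributes and with vanishing error for memoryless ones. The latter gives three-inequality bounds for translation-invariant attributes.

**(iv)** Section V applies the results to files that are noisy versions of private records.

Section VI concludes, and Appendix A contains the complete proofs.

## II. System Model and Problem Formulation

Let $Y_n\in\{0,1\}^F$ and $N\ge K$. The alphabet $\mathcal X$ is finite, and each of its elements has positive probability. For $S\subseteq[N]$ write $Y_S=(Y_n)_{n\in S}$. The key $W$ is uniform on $[T]$ and independent of $(X,Y)$. Logarithms are binary, except for $\ln$.

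An *$(m,\ell,T)$ code* has three parts.

- The caches $Z_k=\theta_k(Y)$, $k\in[K]$, are deterministic and have at most $m$ bits.
- For each demand $d\in[N]^K$, a randomized encoder maps $(X,Y,W)$ to a word $C_d$ in a prefix-free set. Its expected length given $W=w$ is at most $\ell$ for every $w$.
- User $k$ applies a decoder $\mathcal D_{k,d}$.

For all $k$ and $d$ we require
$$
\mathcal D_{k,d}(C_d,W,Z_k)=Y_{d_k}\ \text{ almost surely},\qquad I(C_d;X)=0. \tag{1}
$$
Let $T^*(m)$ be the least $T$ for which such a code exists with some $\ell$. The value $T=1$ means that there is no key.

Constants in $O(\cdot)$ depend only on $N$ and $K$, unless stated otherwise. Our overhead terms are of order
$$
\Delta=\log(2F+\log|\mathcal X|).
$$

For asymptotic statements, fix $N,K$ and a sequence of sources with $F\to\infty$ and $\Delta=o(F)$. A nonnegative triple $(M,R,\kappa)$ is *achievable* if, for every $\epsilon>0$ and all large $F$, there is a code with
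$$
m\le(M+\epsilon)F,\qquad \ell\le(R+\epsilon)F,\qquad \log T\le(\kappa+\epsilon)F .
$$
The pair $(M,R)$ is *achievable without a key* if one can take $T=1$. Achievability *with vanishing error* allows, for each $d$, probability $\epsilon$ that some user fails. It still requires $I(C_d;X)=0$.

**Remark 1.** As in the constructions of [1], the encoder uses $X$ and local randomness, the demand is worst-case, and one delivery is protected. We do not use the lower bounds of [1]. The bound $L_1$ there, as printed, can exceed the length $KF$ of a one-time pad of the requested files.

## III. Preliminaries and Background

The maximal leakage [13] and the worst-case conditional min-entropy are
$$
\mathcal L(X\to V)=\log\sum_v\max_xP(v|x),\qquad H_\infty(Y_S|X)=-\log\max_{x,y_S}P(y_S|x).
$$
Maximal leakage obeys data processing and is at least $I(X;V)$ [13].

An *ordinary scheme* is a zero-error caching scheme with no privacy requirement. It consists of maps $\theta_k$ and $\phi_d$ from libraries to $m$ and $\ell$ bits, such that $(\phi_d(u),\theta_k(u))$ determines $u_{d_k}$ for every library $u$. We write $U$ for a uniformly distributed library.

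Let $f$ be a nonnegative function on the subsets of $[N]$. Write $(M,R,f)\in\mathcal O$ if, for every $\epsilon>0$, some ordinary scheme with some file size $F_0$ satisfies
$$
m\le(M+\epsilon)F_0,\quad \ell\le(R+\epsilon)F_0,\quad I(\phi_d(U);U_S)\le(f(S)+\epsilon)F_0\ \ \text{for all } d,S. \tag{2}
$$
The set $\mathcal O$ depends only on $N$ and $K$. Dropping the last constraint defines the optimal non-private rate $R^*(M)$.

A *seeded scheme* gives the server a finite seed $\Omega$, independent of $(X,Y)$. Its caches are $\theta_k(Y,\Omega)$, and its message $V_d\in\mathcal V$ is drawn from a channel $P_d(v|x,y,\omega)$. Each user decodes without error from $V_d$ and its own cache. Such a placement is not allowed in Section II, and we use it only as an intermediate step.

A *secure-delivery scheme* is a seeded scheme that ignores $X$, works for every library, and gives $V_d$ the same distribution for every library. For $M\ge1$, let $\bar R(M)$ be the optimal rate of these schemes, defined like $R^*(M)$. For $M<1$, put $\bar R(M)=K$. By [4, Theorem 1], which pads each multicast message of [2] with its own key,
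$$
\bar R\Big(1+\frac{t(N-1)}K\Big)\le\frac{K-t}{t+1},\qquad t=0,\dots,K. \tag{3}
$$
By memory sharing, $R^*$ is convex, and $\bar R$ is convex on $[1,N]$.

In the first lemma, $J$ is everything that the decoder uses as a key. It may depend on both $X$ and $V$.

**Lemma 1 (Table lemma).** *Let $(X,V,J)$ be finite random variables, let $L\ge16|\mathcal V|\ln(3|\mathcal V||\mathcal J|)$ be an integer, and let $\beta=32\ln(6L|\mathcal X|)$. Suppose that*
$$
\sum_v\max_xP(v,j|x)\le\frac1{2\beta}\qquad\text{for every } j. \tag{4}
$$
*Then there are a table $A:[L]\times\mathcal J\to\mathcal V$ and a channel $P_{C|XVJ}$ such that $C$ is uniform on $[L]$, $C$ is independent of $X$, and $A(C,J)=V$ almost surely.*

Lemma 1 can be read as exact channel simulation, with $C$ as the shared randomness and $J$ as the message. With unlimited shared randomness, the asymptotic cost of exact simulation is the maximal leakage [14], and the corresponding rounding problem also arises for $k$-median [15]. Here the joint law of $J$ and $(X,V)$ is prescribed, and $C$ has a short fixed length.

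**Lemma 2 (Relabelling lemma).** *Let $P_{XY}$ be arbitrary, let $\phi_d$, $d\in[N]^K$, map libraries to $\mathcal V$, and let $r=\lceil\log(2N^K|\mathcal X||\mathcal V|)\rceil$. There are permutations $\pi_1,\dots,\pi_N$ of $\{0,1\}^F$ such that, with $\pi Y=(\pi_nY_n)_n$, every $d$ satisfies*
$$
\mathcal L(X\to\phi_d(\pi Y))\le\max_{S\subseteq[N]}\big[\mathcal L(U_S\to\phi_d(U))-H_\infty(Y_S|X)\big]+1+N\log(2r).
$$

Random bijections were used for secrecy in [16]. We permute each file separately, since a user learns only one file. The maximum over subsets resembles the distributed leftover hash lemma [17]. The proof is a moment estimate in the spirit of [18], and high moments were used for hashing in [19].

**Lemma 3.** *Let $U$ have file size $F_0$ and let the caches $\theta_k(U)$ have $m$ bits. Let $V_d$ be finite random variables such that $(V_d,\theta_k(U))$ determines $U_{d_k}$. For every $\epsilon>0$ there is $\tau_0$ such that, for all large multiples $\tau$ of $\tau_0$, some ordinary scheme with file size $\tau F_0$ has caches of $\tau m$ bits, length at most $\tau(\max_dI(V_d;U)+\epsilon)$, and*
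$$
\mathcal L(U^\tau_S\to\phi_d(U^\tau))\le\tau\big(I(V_d;U_S)+\epsilon\big)\qquad\text{for all } d,S.
$$

Its proof combines type covering [20] with covering by translates, which was used to obtain zero error in [21].

## IV. Main Results

### A. First design: a hash of the library as the key

For a seeded scheme, define
$$
\Lambda=\max_d\mathcal L(X\to V_d),\qquad
\Xi=\max_d\,\log\sum_v\max_{x,y,\omega}P(y|x)P_d(v|x,y,\omega).
$$
The quantity $\Xi$ measures whether the library has enough randomness to replace the seed. It always satisfies
$$
\Xi\le\log|\mathcal V|-H_\infty(Y|X). \tag{5}
$$

**Theorem 1.** *Consider any $P_{XY}$ and any seeded scheme with caches of $m$ bits. Let $\rho=26+\lceil2\log(N^K|\mathcal X||\mathcal V|^2)\rceil$ and $\sigma=2\log\rho+11$.*

*(a) There is an $(m,\ \log|\mathcal V|+\sigma,\ T)$ code with $\log T\le\max\{\Lambda,\Xi\}+\sigma$.*

*(b) If $\Xi\le-\sigma$, there is an $(m+\Lambda+\sigma,\ \log|\mathcal V|+\sigma,\ 1)$ code.*

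*Sketch of proof:* Replace the seed by a hash of $Y$ and apply Lemma 1. The role of $J$ is played by $W$ in (a), and by a second hash stored in all caches in (b). See Appendix A. ∎

In all our uses $\log|\mathcal V|=O(F+\log|\mathcal X|)$, so $\sigma=O(\Delta)$.

**Example 1.** Give each user an independent $F$-bit pad, and send each requested file under its user's pad. Then $\Lambda=0$ and $\log|\mathcal V|=KF$. Hence every source with $H_\infty(Y|X)\ge KF+\sigma$ has a perfectly private zero-error code with no key and with caches of $F+\sigma$ bits. The attribute may be far longer than a cache.

We next determine the key for smaller caches. An *$m$-box* on $S$ is a product $\prod_{n\in S}b_n$ with $b_n\subseteq\{0,1\}^F$ and $|b_n|\le2^m$. Define
$$
\Psi_m=\max_{|S|\le K}\ \min_{P_{B|XY_S}}\mathcal L(X\to B),\qquad
\Phi_m=\max_{|S|\le K}\big[\mathcal L(X\to Y_S)-|S|m\big].
$$
The minimum is over random $m$-boxes $B$ that contain $Y_S$ almost surely. The empty set contributes zero to both maxima. The inner minimum is the logarithm of the value of the linear program
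$$
\min\sum_ba_b\quad\text{subject to}\quad\sum_bt_b(x,y_S)=P(y_S|x),\quad\sum_{y_S}t_b(x,y_S)\le a_b, \tag{6}
$$
where $t_b(x,\cdot)\ge0$ is supported on the box $b$. No optimization over placements occurs in (6).

Call the source *balanced* if there are distributions $Q_1,\dots,Q_N$ such that, for all $|S|\le K$, the function $y_S\mapsto\max_xP(y_S|x)$ is proportional to $\prod_{n\in S}Q_n(y_n)$. This includes two broad classes.

- *File-wise attributes:* $X=(X_1,\dots,X_N)$, where the pairs $(X_n,Y_n)$ are independent and otherwise arbitrary.
- *Translation-invariant attributes:* the family $\{P_{Y|X=x}\}_x$ is closed under the translations $y\mapsto y\oplus s$. An example is $X=(D,DY\oplus E)$, where $Y$ is uniform and the pair of a binary matrix $D$ and a noise vector $E$ is independent of $Y$.

**Theorem 2.** *There is a constant $c=c(N,K)$ such that the following hold for every $P_{XY}$ and every integer $m\ge0$.*

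*(a) $\log T^*(m)\ge\Psi_m\ge\Phi_m$.*

*(b) If $H_\infty(Y|X)\ge2KF+c\Delta$, then*
$$
\log T^*(m)\le\Psi_m+c\Delta\qquad\text{and}\qquad T^*(m+\Psi_m+c\Delta)=1.
$$

*(c) If the source is balanced and $H_\infty(Y|X)\ge KF+c\Delta$, both conclusions of (b) hold with $\Phi_m$ in place of $\Psi_m$, using codes of length at most $KF+c\Delta$.*

*Sketch of proof:* Given the broadcast and the key, each decoder has at most $2^m$ possible outputs, and these form a box. Conversely, the server sends a box, together with each user's position in it under that user's pad. Theorem 1 then applies. See Appendix A. ∎

**Remark 2.** For $m=0$ no entropy condition is needed, because sending the requested files has $\Xi\le\Lambda$. In particular, in the single-file problem of [9], [11], the minimum key length is $\mathcal L(X\to Y)+O(\Delta)$ for every source. With caches, some entropy condition is necessary. For $X=Y$ uniform, Theorem 4 below requires key rate $R^*(M)$, although $\Psi_m=0$ when $m\ge F$.

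### B. Second design: relabelling the files, and the exact region

From now on the files are independent and uniform.

**Theorem 3.** *Suppose that $H(Y_S|X)/F\to h(S)$ for every $S\subseteq[N]$.*

*(a) If also $H_\infty(Y_S|X)/F\to h(S)$ for every $S$, then $(M,R,\kappa)$ is achievable if and only if*
$$
(M,\ R,\ \kappa+h)\in\mathcal O. \tag{7}
$$

*(b) If instead $-\frac1F\log P(Y_S|X)\to h(S)$ in probability for every $S$, then $(M,R,\kappa)$ is achievable with vanishing error if and only if (7) holds.*

*In either case, under the respective error criterion, $(M,R)$ is achievable without a key if $(M,R,f)\in\mathcal O$ for some $f\le h$ with $f([N])<h([N])$.*

*Sketch of proof:* Privacy implies $I(C_d,W;Y_S)\le\log T+H(Y_S|X)$, which gives the converse. For achievability, apply Lemma 3, Lemma 2 and Theorem 1 in this order. See Appendix A. ∎

Part (a) covers linear functions $X$ of $Y$, for which $H_\infty(Y_S|X)=H(Y_S|X)$. Part (b) covers every memoryless attribute, that is, $X=(X^1,\dots,X^F)$ with $X^i$ produced by a fixed finite channel from the $i$-th bits of the files.

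Within these classes, two attributes with the same function $h$ have the same region, whatever their other structure. Moreover, the design separates without loss. One chooses an ordinary scheme that reveals at most $\kappa+h(S)$ about each set $S$ of files, relabels the files, and encodes with a table.

**Example 2.** Let $N=K=2$ and $M=1$, and let $X$ consist of the first half of each file. This is the uniform, large-file version of the running example of [1]. Here $h(\{1\})=h(\{2\})=1/2$ and $h(\{1,2\})=1$. The scheme of [2] has rate $1/2$, so it reveals at most $1/2$ about any set. Hence the optimal non-private rate $1/2$ is achievable without a key. The two-part codes of [1] need key rate $1$ and delivery rate at least $1$. Padding the whole broadcast needs key rate $1/2$.

### C. Third design: three inequalities for translation-invariant attributes

Suppose that the limits $\lambda(S)=\lim\mathcal L(X\to Y_S)/F$ and $\delta=\lim H_\infty(Y|X)/F$ exist. Put
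$$
\kappa_0(M)=\max_{|S|\le K}\big[\lambda(S)-|S|M\big].
$$
For a parameter $r$, consider the inequalities
$$
R\ge r,\qquad\kappa\ge\kappa_0(M),\qquad\kappa\ge r-\delta. \tag{8}
$$

**Theorem 4.** *Let the files be independent and uniform, let the attribute be translation invariant, and let $0\le M\le N$.*

*(a) Every achievable triple satisfies (8) with $r=R^*(M)$.*

*(b) Every triple satisfying (8) with $r=\bar R(M)$ is achievable. If $\kappa_0(M)=0$ and $\delta>\bar R(M)$, then $(M,\bar R(M))$ is achievable without a key.*

*(c) $\bar R(M)\le R^*(M)+K^3/N$. If $N\ge2$, also $\bar R(M)\le8R^*(M)$.*

*Sketch of proof:* For (a), a covering argument turns a private code into an ordinary scheme of rate $\kappa+\delta$. For (b), apply Theorem 1 to the box scheme when $M<1$ and to secure delivery when $M\ge1$. See Appendix A. ∎

In particular, if $\delta>K$, the minimum key rate is exactly $\kappa_0(M)$ for all $M$. Delivery without a key is then possible if and only if
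$$
M\ge\max_{1\le|S|\le K}\lambda(S)/|S|.
$$

**Example 3.** Let $X$ be the syndrome of $Y$ under an MDS code of length $N$ and integer dimension $\delta$ over $\mathrm{GF}(2^F)$. Then $h(S)=\min\{|S|,\delta\}$. A scheme of rate $R^*(M)$ reveals at most $\min\{|S|,R^*(M)\}$ about $Y_S$. By Theorems 3(a) and 4(a), the region is exactly
$$
R\ge R^*(M),\qquad\kappa\ge(R^*(M)-\delta)^+ .
$$
A closed form for (7) in general would therefore include the solution of the non-private caching problem.

## V. Application: Files That Are Noisy Versions of Private Records

Let $X=(X_1,\dots,X_N)$ with $X_n=Y_n\oplus E_n$. The noise bits are independent Bernoulli$(p)$ variables, independent of $Y$, with $0<p<1/2$. Put $\lambda=1+\log(1-p)$. Then $\lambda(S)=|S|\lambda$ and $\delta=N(1-\lambda)$. If $N(1-\lambda)>K$, Theorem 4 shows that the minimum zero-error key rate is
$$
K(\lambda-M)^+ .
$$

Take $p=1/4$, $N=100$ and $K=10$. The two-part codes of [1] have key rate $100$ and delivery rate at least $100$. The table compares our codes with the better option in [1], which pads the whole broadcast.

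| $M$ | Padded broadcast: key rate = delivery rate | Theorem 4: key rate (optimal) | Theorem 4 with (3): delivery rate |
|---|---|---|---|
| 0 | 10 | 5.85 | 10 |
| 0.3 | 9.84 | 2.85 | 10 |
| 0.6 | 9.67 | no key | 10 |
| 10.9 | 4.34 | no key | 4.5 |
| 50.5 | 0.82 | no key | 0.83 |

With vanishing error, Theorem 3 gives this attribute the same region as the linear attribute that consists of a fraction $1-h_b(p)$ of each file. Here $h_b$ is the binary entropy function. Applying Theorem 4 to that linear attribute, the minimum key rate becomes $K(1-h_b(p)-M)^+$. For $p=1/4$, the memory at which the key rate reaches zero falls from $0.585$ to $0.189$ files.

## VI. Conclusion

Caches that contain only functions of the library can provide perfect privacy, provided that the library has enough min-entropy given the attribute. Under this condition we determined the minimum key up to a logarithmic term. For independent uniform files we reduced the full region to the set $\mathcal O$, with zero error for linear attributes and with vanishing error for memoryless ones. We also bounded the zero-error region by three inequalities for translation-invariant attributes.

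The exact zero-error region for noisy attributes is not determined here. Our codes come from existence arguments and use exponentially large tables. Efficient constructions and repeated deliveries are left open.

## Appendix A

We use the following consequence of the union bound.

**Covering fact.** If a random subset of a finite set $\mathcal U$ contains each element with probability at least $p$, then some $\lceil(1+\ln|\mathcal U|)/p\rceil$ of its realizations cover $\mathcal U$.

### Proof of Lemma 1

Write $p_x(v,j)=P(v,j|x)$. By (4), for each $j$ there is a distribution $q_j$ on $\mathcal V$ with
$$
q_j(v)\ge\beta\max_xp_x(v,j)+\frac1{2|\mathcal V|}.
$$
Draw the entries $A(c,j)\sim q_j$ independently. For a set of rows $\mathcal A\subseteq[L]$, let $\mathcal N(\mathcal A)=\{(A(c,j),j):c\in\mathcal A,\ j\in\mathcal J\}$ be the set of pairs that they cover. We show that, with positive probability,
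$$
p_x(\mathcal N(\mathcal A))\ge|\mathcal A|/L\qquad\text{for all } x\text{ and }\mathcal A. \tag{9}
$$
Given (9), the weighted form of Hall's theorem yields, for each $x$, a coupling of the uniform law on $[L]$ with $p_x$ that is supported on $\{A(c,j)=v\}$. The conditional law of $C$ given $(V,J)$ under this coupling is the required channel.

*Small sets.* Fix $x$ and $\mathcal A$ with $1\le s=|\mathcal A|\le L/2$, and expose its rows one at a time. Call a row *poor* if the previously covered $p_x$-mass is at most $1/2$ and the row adds less than $2/L$.

Condition on a past with covered mass at most $1/2$. For the next row $c$, set
$$
\xi_j=\beta\,\frac{p_x(A(c,j),j)}{q_j(A(c,j))}\;\mathbf 1\{(A(c,j),j)\text{ is not yet covered}\}.
$$
These variables are independent, lie in $[0,1]$, and have total mean at least $\beta/2$. By the Chernoff bound, $\sum_j\xi_j\ge\beta/4$ except with probability at most $e^{-\beta/16}$. When this inequality holds, the row adds mass at least $1/(8|\mathcal V|)\ge2/L$. So, given any past, a row is poor with probability at most $e^{-\beta/16}$.

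If (9) fails for $(x,\mathcal A)$, the covered mass stays below $1/2$ and more than $s/2$ rows are poor. This has probability at most $2^se^{-\beta s/32}=(3L|\mathcal X|)^{-s}$. Summing over $x$, $s$ and $\mathcal A$ gives at most $\sum_{s\ge1}3^{-s}=1/2$.

*Large sets.* Suppose that (9) fails with $|\mathcal A|>L/2$. Let $\mathcal B$ be the complement of $\mathcal N(\mathcal A)$, and put $q(\mathcal B)=\sum_{(v,j)\in\mathcal B}q_j(v)$. Then
$$
L-|\mathcal A|<Lp_x(\mathcal B)\le Lq(\mathcal B)/\beta ,
$$
and in particular $\mathcal B\ne\emptyset$.

Now fix a nonempty $\mathcal B$. At most $(L+1)^{Lq(\mathcal B)/\beta}\le e^{Lq(\mathcal B)/4}$ sets $\mathcal A$ satisfy $L-|\mathcal A|<Lq(\mathcal B)/\beta$. A single row avoids $\mathcal B$ with probability at most $e^{-q(\mathcal B)}$. Hence the probability that some such $\mathcal A$ with more than $L/2$ rows avoids $\mathcal B$ is at most
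$$
e^{-Lq(\mathcal B)/4}\le e^{-L|\mathcal B|/(8|\mathcal V|)}\le(3|\mathcal V||\mathcal J|)^{-|\mathcal B|}.
$$
The sum over nonempty $\mathcal B$ is at most $e^{1/3}-1<1/2$. The two failure probabilities add up to less than one. ∎

### Proof of Lemma 2

Choose the permutations independently and uniformly. Fix $(d,x,v)$ and put
$$
\xi=\sum_yP(y|x)\mathbf 1\{\phi_d(\pi y)=v\},\qquad p_S=2^{-H_\infty(Y_S|X)},\qquad e_S=\max_{u_S}\mathbb P(\phi_d(U)=v\mid U_S=u_S).
$$
For $i\le r$, expand $\mathbb E\xi^i$ as a sum over $y^1,\dots,y^i$. Fix the first $i-1$ libraries and condition on their images under $\pi$. Classify $y^i$ by the set $S$ of indices $n$ for which $y^i_n\in\{y^1_n,\dots,y^{i-1}_n\}$. The libraries of class $S$ have total probability at most $r^{|S|}p_S$.

For a library of class $S$, the coordinates of $\pi y^i$ in $S$ are already fixed. The other coordinates are independent, and each is uniform outside a set of $a\le\min\{r-1,2^F-1\}$ values. Each of their values thus has probability at most $1/(2^F-a)\le(a+1)2^{-F}\le r2^{-F}$. So $\phi_d(\pi y^i)=v$ has conditional probability at most $r^{N-|S|}e_S$. By induction on $i$,
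$$
\mathbb E\xi^r\le\Big(r^N\sum_Sp_Se_S\Big)^r .
$$
By Markov's inequality, $\xi\le2r^N\sum_Sp_Se_S$ except with probability at most $2^{-r}$. By the choice of $r$, some $\pi$ satisfies this for all $(d,x,v)$. Take the maximum over $x$ and sum over $v$. The claim follows because $\sum_ve_S=2^{\mathcal L(U_S\to\phi_d(U))}$ and there are $2^N$ sets $S$. ∎

### Proof of Lemma 3

Perturb each $P_{V_d|U}$ within its support to make it rational. This preserves decodability and changes the mutual informations by arbitrarily little. Let $\tau_0$ be a common denominator of all the $P_{UV_d}$. In this proof, constants may depend on these distributions.

View a library as a sequence $u^\tau$ of $\tau$ short libraries. Let $\mathcal T$ be the set of sequences of exactly uniform type. It has density at least $\tau^{-O(1)}$. By the covering fact, there are $\tau^{O(1)}$ shifts $s_i$ such that every $u^\tau$ has some $u^\tau\oplus s_i\in\mathcal T$. Use the first such $i$, and fill the caches by applying $\theta_k$ to each block of $u^\tau\oplus s_i$.

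A uniformly random sequence of type $P_{V_d}$ has joint type $P_{UV_d}$ with a given member of $\mathcal T$ with probability at least $\tau^{-O(1)}2^{-\tau I(V_d;U)}$. Hence a codebook of $\tau^{O(1)}2^{\tau I(V_d;U)}$ sequences contains such a partner $v^\tau$ for every member of $\mathcal T$. The message consists of $i$ and the index of a partner of $u^\tau\oplus s_i$. Each user decodes block by block and removes the shift.

Fix a message and a value $u_S^\tau$. At most $2^{\tau H(U_{S^c}|U_S,V_d)}$ completions of $u^\tau_S$ give the required joint type. So the message has conditional probability at most $2^{-\tau I(V_d;U_{S^c}|U_S)}$. Summing this bound over the messages gives $\tau^{O(1)}2^{\tau I(V_d;U_S)}$. ∎

### Proof of Theorem 1

For (a), set $m_0=0$ and $\log T=\lfloor\max\{\Lambda,\Xi\}+\sigma\rfloor$. For (b), set $T=1$ and $m_0=\lfloor\Lambda+\sigma\rfloor$. In both cases
$$
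\frac1T\max\{2^{\Lambda-m_0},2^\Xi\}\le2^{1-\sigma}=\frac1{1024\rho^2}. \tag{10}
$$
Let $\mathcal J=[T]\times\{0,1\}^{m_0}$. Since $\Lambda,\Xi\le\log|\mathcal V|$, we have $|\mathcal J|\le2^\sigma|\mathcal V|$. As $2\log\rho\le\rho/2$, the definition of $\rho$ gives
$$
4N^K|\mathcal X||\mathcal V||\mathcal J|\le2^\rho. \tag{11}
$$

Independently for every library $y$, draw $G_1(y)$ from the seed distribution, and draw an independent uniform $G_0(y)\in\{0,1\}^{m_0}$. Run the scheme with the seed $G_1(Y)$, and add $G_0(Y)$ to every cache. For each fixed choice of $G_0$ and $G_1$, the placement is a deterministic function of $Y$ and decoding has no error. Moreover,
$$
\mathbb P(V_d=v,\ G_0(Y)=g\mid X=x)=\xi:=\sum_yP(y|x)\,P_d(v|x,y,G_1(y))\,\mathbf 1\{G_0(y)=g\}.
$$

Over the choice of $G_0$ and $G_1$, the terms of $\xi$ are independent. They lie in $[0,b_d(v)]$, where $b_d(v)=\max_{x,y,\omega}P(y|x)P_d(v|x,y,\omega)$. Their total mean is $\mu=2^{-m_0}P_d(v|x)$, with $P_d(v|x)$ computed in the seeded scheme.

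In the expansion of $\xi^i$, the last index is either new or repeats one of at most $i-1$ earlier indices. Hence $\mathbb E\xi^i\le(\mu+(i-1)b_d(v))\,\mathbb E\xi^{i-1}$, and so $\mathbb E\xi^\rho\le(\mu+\rho b_d(v))^\rho$. By Markov's inequality and (11), we can fix $G_0$ and $G_1$ such that $\xi\le2(\mu+\rho b_d(v))$ for all $(d,x,v,g)$.

Let $J=(W,G_0(Y))$, which every user knows. By (10), for every $d$ and $j$,
$$
\sum_v\max_x\mathbb P(V_d=v,J=j\mid X=x)\le\frac2T\big(2^{\Lambda-m_0}+\rho2^\Xi\big)\le\frac1{256\rho}.
$$
Let $L$ be the power of two in $[16\rho|\mathcal V|,\,32\rho|\mathcal V|)$. By (11), $L$ is admissible in Lemma 1 and $\beta\le32\ln(48\rho2^\rho)\le128\rho$. Thus (4) holds.

The server generates $V_d$ and then draws $C_d$ from the channel of Lemma 1. It sends $C_d$ using $\log L\le\log|\mathcal V|+\sigma$ bits. This word is independent of $X$. Each user reads $V_d$ from the table and decodes its file. ∎

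### Proof of Theorem 2

*(a)* Fix a code and a set $S$ with $1\le|S|\le K$. Choose a demand $d$ in which each $n\in S$ is requested by some user $k(n)$. Then
$$
B=\prod_{n\in S}\big\{\mathcal D_{k(n),d}(C_d,W,z):z\text{ a cache value}\big\}
$$
is an $m$-box that contains $Y_S$ and is a function of $(C_d,W)$. Privacy gives $P(c,w|x)\le P(c|x)=P(c)$. Therefore $\mathcal L(X\to B)\le\mathcal L(X\to(C_d,W))\le\log T$, which proves the first inequality.

Any random box containing $Y_S$ satisfies $P(y_S|x)\le\sum_{b\ni y_S}P(b|x)$. Maximizing over $x$ and summing over $y_S$ gives $\mathcal L(X\to Y_S)\le|S|m+\mathcal L(X\to B)$, which proves the second.

For (b) and (c) we may assume $m\le F$, since $\Psi_m=\Phi_m=0$ for $m\ge F$. Both parts use the following seeded *box scheme*.

- The seed consists of independent uniform strings $\Omega_k\in\{0,1\}^m$, and user $k$ caches $\Omega_k$.
- Given a demand, let $S$ be the set of requested files. The server draws a description of an $m$-box $B\ni Y_S$, without using the seed.
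- It sends this description and the strings $i_k\oplus\Omega_k$, where $i_k$ is the position of $Y_{d_k}$ in its side of $B$.

The padded strings are uniform and independent of $X$ and the description. So the maximal leakage of the message equals that of the description.

*(b)* Take an optimal solution of (6), with value $\Gamma\ge1$. A fixed grid of boxes shows that $\Gamma\le2^{|S|(F-m)}$. The array $(P(y_S|x)/\Gamma)_{x,y_S}$ is a convex combination of the arrays $t_b/a_b$ with $a_b>0$. By Carathéodory's theorem, we can rescale the pairs $(t_b,a_b)$ so that at most $|\mathcal X|2^{KF}+1$ boxes are used and the value stays $\Gamma$.

Draw $B=b$ with probability $t_b(x,y_S)/P(y_S|x)$, with one exception: if $P(y_S|x)<2^{-|S|F}$, use the singleton box $\{y_S\}$. Put $a'_b=a_b+2^{-|S|F}\mathbf 1\{b\text{ is a singleton}\}$. Then
$$
\sum_ba'_b\le2\Gamma,\qquad P(b|x)\le a'_b,\qquad P(b|x,y_S)\le2^{|S|F}a'_b .
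$$
Consequently $\Lambda\le\Psi_m+1$ and
$$
2^\Xi\le2^{Km}\cdot2^{-H_\infty(Y|X)}\cdot2^{KF}\cdot2\cdot2^{K(F-m)}=2^{2KF+1-H_\infty(Y|X)}.
$$
Since $\log|\mathcal V|=O(F+\log|\mathcal X|)$, the two parts of Theorem 1 give the two claims when $c$ is large enough.

*(c)* For each $n$, choose disjoint sets $I_n(y)\subseteq\{0,1\}^{F+1}$ of sizes $\lceil2^FQ_n(y)\rceil$, for $y\in\{0,1\}^F$. This is possible because the sizes sum to at most $2^{F+1}$. The server draws $\tilde Y_n$ uniformly from $I_n(Y_n)$, independently for each $n$. For $|S'|\le K$, balance means that $\max_xP(y_{S'}|x)=2^{\mathcal L(X\to Y_{S'})}\prod_{n\in S'}Q_n(y_n)$. Hence
$$
H_\infty(\tilde Y_{S'}|X)\ge|S'|F-\mathcal L(X\to Y_{S'}).
$$

Let $\phi_d$ output the first $F+1-m$ bits of each file in the requested set $S$. For every $S'\subseteq[N]$,
$$
\mathcal L(U_{S'}\to\phi_d(U))=|S'\cap S|(F+1-m),\qquad H_\infty(\tilde Y_{S'}|X)\ge H_\infty(\tilde Y_{S'\cap S}|X).
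$$
Lemma 2, applied to $(X,\tilde Y)$, therefore gives permutations with $\mathcal L(X\to\phi_d(\pi\tilde Y))\le\Phi_m+O(\Delta)$.

Each prefix is compatible with at most $2^m$ values of $Y_n$, so $\phi_d(\pi\tilde Y)$ describes an $m$-box containing $Y_S$. Using (5), the resulting box scheme satisfies
$$
\log|\mathcal V|\le K(F+1),\qquad\Lambda\le\Phi_m+O(\Delta),\qquad\Xi\le K(F+1)-H_\infty(Y|X). \tag{12}
$$
These bounds need no entropy assumption. Under the assumption of (c), Theorem 1 completes the proof. ∎

### Proof of Theorem 3

*Converse.* Consider a perfectly private code with error probability at most $\epsilon$. Since $W$ is independent of $Y$ and the code is prefix-free,
$$
I(C_d,W;Y)=I(C_d;Y|W)\le H(C_d|W)\le\ell .
$$
Since $I(C_d;X)=0$,
$$
I(C_d,W;Y_S)\le I(C_d,W;X)+H(Y_S|X)\le\log T+H(Y_S|X).
$$

If all users decode correctly, let $V_d$ be the tuple of maps $z\mapsto\mathcal D_{k,d}(C_d,W,z)$, $k\in[K]$. Otherwise, let $V_d$ be the tuple of constant maps with values $Y_{d_k}$. Then $V_d$ takes finitely many values, $(V_d,Z_k)$ determines $Y_{d_k}$, and $H(V_d|C_d,W)\le1+\epsilon KF$. So both bounds above hold for $V_d$ with the extra term $1+\epsilon KF$.

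Apply Lemma 3 with $U=Y$, and use that mutual information is at most maximal leakage. Letting $F\to\infty$ and then $\epsilon\to0$ gives (7). The first bound alone shows that $R\ge R^*(M)$, with no assumption on the attribute.

*Achievability in (a).* Let $(M,R,f)\in\mathcal O$ and $\epsilon>0$. The only property of the source that we use is that, for large $F$,
$$
H_\infty(Y_S|X)\ge(h(S)-\epsilon)F\qquad\text{for all } S. \tag{13}
$$
By (2) and Lemma 3, for all large $F$ there is an ordinary scheme whose file size exceeds $F$ by a bounded amount, with
$$
m\le(M+2\epsilon)F,\qquad\ell\le(R+2\epsilon)F,\qquad\mathcal L(U_S\to\phi_d(U))\le(f(S)+2\epsilon)F .
$$
Pad the files with zeros, which preserves (13). Run this scheme on $\pi Y$, with $\pi$ from Lemma 2. Each user inverts the permutation of its own file. We obtain a seeded scheme with a constant seed and
$$
\Lambda\le\Big(\max_S\,[f(S)-h(S)]+3\epsilon\Big)F+o(F).
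$$
The range of $\phi_d$ has $2^{\mathcal L(U\to\phi_d(U))}$ elements, so
$$
\Xi\le\big(f([N])-h([N])+3\epsilon\big)F .
$$
For $f=\kappa+h$, Theorem 1(a) proves achievability. If $f\le h$ and $f([N])<h([N])$, Theorem 1(b) applies for small $\epsilon$. It gives $T=1$ with at most $3\epsilon F+o(F)$ additional cache bits.

*Achievability in (b).* Let $\mathcal G_x$ be the set of $y$ such that $P(y_S|x)\le2^{-(h(S)-\epsilon/2)F}$ for all $S$. Set $\hat Y=Y$ if $Y\in\mathcal G_X$. Otherwise, let $\hat Y$ be a fresh uniform library. Then $\mathbb P(\hat Y\ne Y)\to0$, and for every $x$,
$$
\mathbb P(\hat Y_S=y_S\mid X=x)\le2^{-(h(S)-\epsilon/2)F}+2^{-|S|F}.
$$
As $h(S)\le|S|$, the pair $(X,\hat Y)$ satisfies (13) for large $F$. Construct the code above for this pair. Apply its placement maps to $Y$ and its encoder to $(X,\hat Y,W)$. The broadcast is exactly independent of $X$, and all users decode correctly whenever $\hat Y=Y$. ∎

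### Proof of Theorem 4

*(a)* The bound $R\ge R^*(M)$ was shown in the preceding proof, and $\kappa\ge\kappa_0(M)$ follows from Theorem 2(a).

For the third bound, put $\alpha=2^{-H_\infty(Y|X)}$. By translation invariance, $\max_xP(y|x)=\alpha$ for every $y$. Fix a code and a demand $d$. Say that $(c,w)$ *serves* $y$ if $\mathcal D_{k,d}(c,w,\theta_k(y))=y_{d_k}$ for all $k$. Given $y$, choose $x$ with $P(y|x)=\alpha$. The two conditions in (1) give
$$
\alpha=\sum_{(c,w)\text{ serving }y}P(y,c,w|x)\le\sum_{(c,w)\text{ serving }y}P(c).
$$
So a pair consisting of $c\sim P_{C_d}$ and an independent uniform $w$ serves each $y$ with probability at least $\alpha/T$. By the covering fact, some $\lceil(1+NF)T/\alpha\rceil$ pairs together serve all libraries.

Sending the index of a serving pair defines an ordinary scheme with the same caches. Its length is at most $\log T+H_\infty(Y|X)+O(\log(2F))$. Hence $R^*(M)\le\kappa+\delta$.

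*(b)* For $M<1$, use (12) with $m=\lfloor MF\rfloor$. For $M\ge1$, we have $\kappa_0(M)=0$. In this case take a secure-delivery scheme with rate arbitrarily close to $\bar R(M)$, repeat it with independent seeds, and pad the files to fit. It has $\Lambda=0$, and (5) bounds $\Xi$.

In both cases, for every $\epsilon>0$ and all large $F$, we have a seeded scheme with caches of at most $(M+\epsilon)F$ bits and
$$
\log|\mathcal V|\le(\bar R(M)+\epsilon)F,\qquad\Lambda\le(\kappa_0(M)+\epsilon)F,\qquad\Xi\le(\bar R(M)-\delta+\epsilon)F .
$$
The two claims follow from the two parts of Theorem 1.

*(c)* We use the known bound [22]
$$
R^*(M)\ge s(1-sM/N),\qquad s\in[K]. \tag{14}
$$
To verify it, note that an ordinary scheme has $\ell\ge H(U_S|Z_1,\dots,Z_s)$ for every $S$ of size $s$. By Han's inequality, the average over $S$ is at least $(s/N)(NF-sm)$.

If $M\le K$, then $\bar R(M)\le K\le R^*(M)+K^3/N$ by (14). If $M\ge K$, reserve memory $K$ for a common pad and use an ordinary scheme in the remaining memory. By convexity and (14),
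$$
\bar R(M)\le R^*(M-K)\le R^*(M)+R^*(0)-R^*(K)\le R^*(M)+K^3/N .
$$

For the factor 8, we may assume $M<N$. If $M/N\le1/(2K)$, then $R^*(M)\ge K/2\ge\bar R(M)/2$. Otherwise some $s\in[K]$ lies within $1/2$ of $N/(2M)$, and (14) gives
$$
R^*(M)\ge\frac{(N-M)(N+M)}{4MN}.
$$

For $M\le2$, the points $t=0$ and $t=K$ of (3) give $\bar R(M)\le K(N-M)/(N-1)$. This bound also holds for $M<1$. Therefore
$$
\frac{\bar R(M)}{R^*(M)}\le\frac{4KMN}{(N-1)(N+M)}\le\frac{8N^2}{(N-1)(N+2)}\le8 .
$$

For $M\ge2$, average the points (3) over $t\sim\mathrm{Bin}(K,p)$ with $p=(M-1)/(N-1)$. This gives
$$
\bar R(M)\le\frac{1-p}p\big(1-(1-p)^K\big)\le\frac{N-M}{M-1}.
$$
The ratio is then at most $4MN/((M-1)(N+M))\le8$. ∎
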